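# Deep clustering: On the exact link between mutual information and K-means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many deep clustering models train a softmax classifier by maximizing an $L_2$ regularized mutual information. Jabi et al. stated that, for balanced partitions, doing so with an alternating direction method (ADM) is equivalent to soft K-means. Zhang and Boykov showed that this argument omits the softmax normalizer and that the equivalence fails. This study determines how much of it is true. We prove that, for every set of $N$ features and every number of clusters, there is a regularization weight at which maximizing the mutual information, directly or through its ADM objective, attains the variance explained by optimal K-means up to a factor $O(\log^2 N)$. We also prove that this order cannot be improved. The guarantee extends to soft K-means and, with a regularizer weighted by cluster size, to unbalanced partitions. Finally, we obtain two exact equivalences, one by reversing the divergence in the mutual information and one by augmenting the features.

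## 1 Introduction

Clustering groups unlabeled data into categories. For high-dimensional inputs, it is usually performed on features computed by a deep network, with one of two kinds of objective. Generative objectives, e.g., K-means [7], describe each cluster by a prototype. Discriminative objectives train a classifier whose labels are unknown. The standard example is the mutual information (MI) between inputs and labels [3], combined with an $L_2$ penalty on the weights [4]. It underlies many deep models, e.g., [5], [6]; see [8] for a survey.

Jabi, Pedersoli, Mitiche and Ben Ayed [1] proposed a direct link between the two kinds. Their main result [1, Proposition 2] states that, for balanced partitions and logistic regression posteriors, ADM maximization of the regularized MI is equivalent to minimizing a soft K-means loss. Zhang and Boykov [2] observed that the proof drops the denominator of the softmax. They gave a counterexample, proved a margin-maximizing property, and concluded:

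> "*… instead of K-means, in general, linear entropy clustering is related to discriminative SVM clustering*" [2]

The other links we know of concern the shape of softmax decision regions [9], or data made of isotropic Gaussian clusters [2]. To our knowledge, none of them bounds the K-means quality of an MI maximizer on general data.

The literal statement of [1] is false, so we replace it with a quantitative statement of optimal order. The normalizer is kept throughout. Our contributions are the following.

- For all features and all $K$, the regularized MI and its ADM objective solve K-means within a factor $O(\log^2N)$ in explained variance. The result covers soft K-means, up to a constant change of temperature, and it covers unbalanced partitions (Proposition 2).
- The order $\log^2N$ is optimal. On some data sets, this factor is lost at every regularization weight (Proposition 4).
- The term omitted in [1] is a lautum information. Using it in place of the MI gives an exact equivalence with soft K-means, without assuming balance (Proposition 3).
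- For affinely independent features with condition number $\kappa$ and weak regularization, the MI attains a fraction $4\kappa/(1+\kappa)^2$ of the balanced K-means optimum, and this constant is sharp. As a result, it solves any balanced K-means problem exactly after an explicit augmentation of the features (Proposition 5).

## 2 Discriminative clustering models

Let $z_1,\dots,z_N\in\mathbb R^d$ be the features of $N$ samples, and let $2\le K\le N$. The features are arbitrary, so our results hold for every value of the network parameters. We center them, $\sum_i z_i=0$, and assume $R=\max_i\|z_i\|>0$. Logarithms are natural.

An *assignment* is an $N\times K$ matrix $Q=(q_{ik})$ whose rows are probability vectors. Its proportions are $\hat q_k=\frac1N\sum_i q_{ik}$. We treat two settings together. In the **balanced** setting, $Q$ is *admissible* if $\hat q=u=(1/K,\dots,1/K)$. In the **free** setting, $Q$ is admissible if all $\hat q_k>0$.

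### 2.1 Regularized mutual information

Weights $\Theta=(\theta_1,\dots,\theta_K)$ and biases $b$ define the posteriors $P=(p_{ik})$:

$$p_{ik}=\frac{\exp(\theta_k^\top z_i+b_k)}{\sum_{k'}\exp(\theta_{k'}^\top z_i+b_{k'})}.$$

We call $(\Theta,b)$ admissible if $P$ is. For a probability vector $\pi$, write $\|\Theta\|_\pi^2=\sum_k\pi_k\|\theta_k\|^2$. The MI of an assignment and the regularized MI are

$$\mathcal I(Q)=\frac1N\sum_{i,k}q_{ik}\log\frac{q_{ik}}{\hat q_k}\in[0,\log K],\qquad F_\tau(\Theta,b)=\mathcal I(P)-\tau\|\Theta\|_{\hat p}^2 .$$

Let $F_\tau^*$ be the supremum of $F_\tau$ over admissible parameters. In the balanced setting, with $\tau=\lambda K$, $F_\tau$ is exactly the objective of [1, Eq. (17)]:

$$\mathcal I(P)-\lambda\sum_k\|\theta_k\|^2. \tag{1}$$

### 2.2 Auxiliary targets and the softmax normalizer

Let $\mathrm{KL}(Q\|P)=\frac1N\sum_{i,k}q_{ik}\log(q_{ik}/p_{ik})$. The ADM objective [1, Eq. (12)], with its regularizer, can be written as

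$$J_\tau(Q,\Theta,b)=\mathcal I(Q)-2\,\mathrm{KL}(Q\|P)-\tau\|\Theta\|_{\hat q}^2 .$$

It is maximized over admissible targets $Q$ and all $(\Theta,b)$. Notice that $J_\tau(P,\Theta,b)=F_\tau(\Theta,b)$. We also define

$$C(\Theta,Q)=\frac1N\sum_{i,k}q_{ik}\theta_k^\top z_i,\qquad \mathcal L_\pi(P)=\frac1N\sum_{i,k}\pi_k\log\frac{\pi_k}{p_{ik}}\ge0 .$$

The quantity $\mathcal L_{\hat p}(P)$ is the *lautum information* [10], i.e., the MI with the two arguments of its divergence exchanged.

The following proposition collects our tools. They are known in other contexts: (3) is the duality of entropic optimal transport [12], [13], a similar identity for the sum of the mutual and lautum informations appears in [14], and (4) integrates the temperature derivative of the entropic cost, cf. [15].

**Proposition 1.** *Let $\pi$ be a positive probability vector. For all $(\Theta,b)$ and all $Q$ with $\hat q=\pi$,*

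$$\mathrm{KL}(Q\|P)=\mathcal I(Q)-C(\Theta,Q)+\mathcal L_\pi(P). \tag{2}$$

*For each $\Theta$, exactly one posterior matrix $P_\pi(\Theta)$ has proportions $\pi$, and its biases minimize $\mathcal L_\pi$. Let $I_\pi(\Theta)$ and $L_\pi(\Theta)$ be its mutual and lautum informations. Then*

$$L_\pi(\Theta)=\max_{\hat q=\pi}\,\big[C(\Theta,Q)-\mathcal I(Q)\big], \tag{3}$$

*with $P_\pi(\Theta)$ as the only maximizer. Moreover, for $s>0$,*

$$\frac{L_\pi(s\Theta)}{s}=\int_0^s I_\pi(t\Theta)\,\frac{dt}{t^2}. \tag{4}$$

*Proof.* The matrix $(q_{ik}-\pi_k)$ has zero row and column sums. Hence the biases and the normalizers cancel in $\frac1N\sum_{i,k}(q_{ik}-\pi_k)\log p_{ik}$. Since the features are centered, this sum equals $C(\Theta,Q)$. Rearranging gives (2).

Next,

$$\mathcal L_\pi(P)=\frac1N\sum_i\log\sum_k e^{\theta_k^\top z_i+b_k}-\pi^\top b+\sum_k\pi_k\log\pi_k .$$

Its gradient in $b$ is $\hat p-\pi$. On the subspace $\sum_kb_k=0$, it is coercive and has a positive definite Hessian. Thus $P_\pi(\Theta)$ exists and is unique, and it is smooth in $\Theta$ by the implicit function theorem. Applying (2) with $P=P_\pi(\Theta)$ gives (3).

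Put $L(t)=L_\pi(t\Theta)$. The gradient in $b$ vanishes at the minimizer, so $L'(t)=C(\Theta,P_\pi(t\Theta))$. By (3), $tL'(t)-L(t)=I_\pi(t\Theta)$, which means $(L(t)/t)'=I_\pi(t\Theta)/t^2$. Since $L(0)=L'(0)=0$, integration gives (4). ∎

## 3 The link to K-means

For an admissible $Q$, define the prototypes, the explained variance, and the soft K-means *gain* at temperature $T\ge0$:

$$\mu_k=\frac{\sum_iq_{ik}z_i}{\sum_iq_{ik}},\qquad B(Q)=\sum_k\hat q_k\|\mu_k\|^2,\qquad G_T(Q)=B(Q)-T\,\mathcal I(Q).$$

Let $G_T^*$ be the supremum of $G_T$ over admissible assignments. The K-means loss is

$$\sum_{i,k}q_{ik}\|z_i-\mu_k\|^2=\sum_i\|z_i\|^2-NB(Q).$$

Therefore, in the balanced setting with $T=\lambda K$, the soft K-means loss of [1, Eq. (18)] equals $-N(G_T+T\log K)$. In the free setting, maximizing $G_T$ is mass-constrained soft K-means [11], and $T=0$ gives ordinary K-means.

Substituting (2) into $J_\tau$ and completing the square gives

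$$\begin{aligned}J_\tau&=2C(\Theta,Q)-\mathcal I(Q)-\tau\|\Theta\|_{\hat q}^2-2\mathcal L_{\hat q}(P)\\&=\frac1\tau\Big[G_\tau(Q)-\sum_k\hat q_k\|\tau\theta_k-\mu_k\|^2\Big]-2\mathcal L_{\hat q}(P).\end{aligned} \tag{5}$$

The bracket is the K-means term found in [1]. The last term is the missing one, and it is unbounded. The following proposition, our main result, shows that a link holds nevertheless.

**Proposition 2.** *Consider either setting and any $T\ge0$. For $\tau>0$ with $\tau\ge T$, put $a(\tau)=(\sqrt\tau+\sqrt{\tau-T})^2$.*

*(a) For every such $\tau$, every admissible $Q$ and all $(\Theta,b)$,*

$$G_T(Q)\ge a(\tau)\,J_\tau(Q,\Theta,b).$$

*(b) If $G_{8T}^*>0$, there is such a $\tau$ for which*

$$a(\tau)F_\tau^*\ge\frac{G_{8T}^*}{9\Lambda^2},\qquad\text{where }\ \Lambda=\min\Big\{6\log(12N),\ \log\frac{16R^2\log K}{G_{8T}^*}\Big\}.$$

*At this $\tau$, the posteriors of every maximizer of $F_\tau$, and the targets of every maximizer of $J_\tau$, satisfy*

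$$G_T\ \ge\ \frac{G_{8T}^*}{9\Lambda^2}. \tag{6}$$

For $T=0$, (6) says that the discriminative solution explains at least a fraction $1/(9\Lambda^2)$ of the variance explained by the global K-means optimum. No separation or distributional assumption is made. If $G_{8T}^*$ is a fixed fraction of $R^2$, the factor depends on neither $N$ nor $d$.

The condition $G_{8T}^*>0$ only excludes temperatures at which constant assignments are optimal for soft K-means. The weight $\tau$ can be selected without solving K-means, by making $a(\tau)F_\tau^*$ close to its supremum. Exact maximization is not needed: by (a), a solution of value $\eta F_\tau^*$ satisfies (6) with an extra factor $\eta$.

*Proof.* Since $C(\Theta,Q)=\sum_k\hat q_k\theta_k^\top\mu_k$, the Cauchy–Schwarz inequality gives

$$C(\Theta,Q)\le\|\Theta\|_{\hat q}\sqrt{B(Q)}. \tag{7}$$

(a) Write $a=a(\tau)$. Then $a\ge T$ and $a\tau=(a+T)^2/4$. Let $E=\mathcal I(Q)-2\,\mathrm{KL}(Q\|P)$. We have $E\le\mathcal I(Q)$ and, by (2), $E\le2C-\mathcal I(Q)$. Adding these with weights $(a-T)/2$ and $(a+T)/2$ gives $aE\le(a+T)C-T\mathcal I(Q)$. With (7),

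$$aJ_\tau\le(a+T)\|\Theta\|_{\hat q}\sqrt{B(Q)}-\tfrac14(a+T)^2\|\Theta\|_{\hat q}^2-T\mathcal I(Q)\le G_T(Q).$$

(b) Define

$$\Gamma=\sup\Big[\frac{\mathcal I(P)^2}{\|\Theta\|_{\hat p}^2}-T\mathcal I(P)\Big],\qquad \delta=\sup\Big[\sqrt{B(Q)}-2\sqrt{T\mathcal I(Q)}\Big].$$

The first supremum is over admissible parameters with $\Theta\ne0$, and the second is over admissible $Q$. Taking all $\theta_k$ equal shows that $\Gamma\ge0$. Also, (2) gives $\mathcal I(P)\le C(\Theta,P)$, so $\Gamma$ is finite by (7). Applying $(x-y)^2\ge x^2/2-y^2$ to assignments with $G_{8T}(Q)>0$ gives

$$\delta>0,\qquad\delta^2\ge G_{8T}^*/2. \tag{8}$$

We now bound $\delta$ in terms of $\Gamma$. Take an admissible $Q$ with $B(Q)>0$, and put $\pi=\hat q$ and $\theta_k=\mu_k/\sqrt{B(Q)}$. Then $\|\Theta\|_\pi=1$ and $C(\Theta,Q)=\sqrt{B(Q)}$. Write $I(t)=I_\pi(t\Theta)$. By (3) and (4), for every $s>0$,

$$\sqrt{B(Q)}-\frac{\mathcal I(Q)}s\le\int_0^sI(t)\,\frac{dt}{t^2}. \tag{9}$$

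Fix $0<t_0\le t_1$. We bound the integrand on three ranges.

*Small $t$.* Let $Q'$ be any admissible assignment. Apply Pinsker's inequality, $\|\nu-\nu'\|_1^2\le2\,\mathrm{KL}(\nu\|\nu')$, to each normalized column of $Q'$ and the uniform distribution on the samples. Averaging over the columns gives

$$B(Q')\le2R^2\,\mathcal I(Q'). \tag{10}$$

By (3), (7) and (10), $L_\pi(t_0\Theta)\le\max_{v\ge0}(t_0R\sqrt{2v}-v)=R^2t_0^2/2$. By (4), the integral over $[0,t_0]$ is at most $R^2t_0/2$.

*Intermediate $t$.* The posteriors $P_\pi(t\Theta)$ are admissible, so $I(t)^2\le t^2(\Gamma+TI(t))$. Solving this quadratic inequality gives $I(t)/t^2\le\sqrt\Gamma/t+T$.

*Large $t$.* Since $I(t)\le\log K$, the integral over $[t_1,\infty)$ is at most $(\log K)/t_1$.

Inserting the three bounds into (9) gives

$$\sqrt{B(Q)}-\frac{\mathcal I(Q)}s-Ts\le\frac{R^2t_0}2+\sqrt\Gamma\log\frac{t_1}{t_0}+\frac{\log K}{t_1}.$$

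The supremum of the left side over $s$ and $Q$ is $\delta$. Choose $t_0=\delta/(2R^2)$ and $t_1=4(\log K)/\delta$. By (10), $\delta^2\le2R^2\log K$, so $t_1\ge4t_0$. We obtain

$$\frac\delta2\le\sqrt\Gamma\,\log\frac{8R^2\log K}{\delta^2}. \tag{11}$$

We show in the Appendix that

$$8R^2(\log K)/\delta^2\le(12N)^6. \tag{12}$$

By (8) and (12), the logarithm in (11) is at most $\Lambda$. Hence $\Gamma\ge G_{8T}^*/(8\Lambda^2)$.

There are thus admissible parameters for which $I=\mathcal I(P)$ and $v=\|\Theta\|_{\hat p}^2$ satisfy $I^2/v-TI\ge G_{8T}^*/(9\Lambda^2)>0$. Put $a=2I/v-T$, which exceeds $T$, and $\tau=(a+T)^2/(4a)$. Then $\tau\ge T$, $a(\tau)=a$, and

$$aF_\tau(\Theta,b)=aI-\tfrac14(a+T)^2v=I^2/v-TI .$$

This proves (b). Finally, $J_\tau(P,\Theta,b)=F_\tau(\Theta,b)$, so maximizers of either objective have value at least $F_\tau^*$. Then (6) follows from (a). ∎

The result also applies to objective (1) maximized with no constraint. Take $\tau$ and $G_{8T}^*$ from the balanced setting, and put $\lambda=\tau/K$. For a maximizer of (1), let $\rho=K\max_k\hat p_k$ measure its imbalance. Then $(\tau/\rho)\|\Theta\|_{\hat p}^2\le\lambda\sum_k\|\theta_k\|^2$, so $F_{\tau/\rho}(\Theta,b)\ge F_\tau^*$. Applying (a) in the free setting to the pair $(\tau/\rho,T/\rho)$ gives

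$$G_{T/\rho}(P)\ge\frac{G_{8T}^*}{9\rho\Lambda^2}.$$

The logarithmic loss arises because the MI uses a single scale of the weights, whereas K-means integrates over scales. Integrating the MI removes the loss.

**Proposition 3.** *Let $T=4\tau>0$. For every $\Theta$ and every positive probability vector $\pi$,*

$$\int_0^1\big[I_\pi(t\Theta)-\tau\|t\Theta\|_\pi^2\big]\frac{dt}{t^2}=L_\pi(\Theta)-\tau\|\Theta\|_\pi^2=\frac1T\max_{\hat q=\pi}\Big[G_T(Q)-\sum_k\pi_k\|2\tau\theta_k-\mu_k\|^2\Big].$$

*In either setting, the maximizers of $G_T$ are exactly the posteriors of the admissible maximizers of the regularized lautum information $\mathcal L_{\hat p}(P)-\tau\|\Theta\|_{\hat p}^2$. The corresponding weights are $\theta_k=\mu_k/(2\tau)$.*

*Proof.* The first equality is (4). Expanding the square shows that the last bracket, divided by $T$, equals $C(\Theta,Q)-\mathcal I(Q)-\tau\|\Theta\|_{\hat q}^2$. The second equality is therefore (3).

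Now maximize this function jointly in $(Q,\Theta)$. For fixed $Q$, the only maximizer is $\theta_k=\mu_k/(2\tau)$, with value $G_T(Q)/T$. For fixed $\Theta$ and $\hat q=\pi$, the only maximizer is $P_\pi(\Theta)$, and the value is the regularized lautum information. Both problems thus describe the same joint maximizers. ∎

## 4 Properties of the maximizers of the mutual information

### 4.1 Optimality of the logarithmic factor

The counterexample in [2] shows that the two objectives can select different partitions. We now show that they can differ by the full factor of Proposition 2, however the regularization is tuned.

**Proposition 4.** *There is an absolute constant $c_0$ such that, for infinitely many $N$, some set of $N$ features has the following property. In the balanced setting with $K=2$, for every $\tau>0$, the posteriors of every maximizer of $F_\tau$ and the targets of every maximizer of $J_\tau$ satisfy*

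$$B\le c_0\,G_0^*/\log^2N .$$

The features are spread over $m\asymp\log N$ scales. One coordinate receives a contribution from almost every scale, and K-means can use it. The MI always prefers at most two other coordinates, each dominated by a single scale.

*Proof.* **Construction.** Fix $M=2^{300}$ and $m\ge3$. For $1\le h,l\le m$, put

$$a_{hl}=\begin{cases}M^h\,30^{\,l-h},&h\le l,\\0,&h>l,\end{cases}\qquad a_{0l}=\begin{cases}M^{l-2},&l\ge3,\\0,&l\le2.\end{cases}$$

*Shell $l$* consists of the points $(\pm a_{0l},\dots,\pm a_{ml})$, with each of the $2^{m+1}$ sign patterns repeated $M^{m-l}$ times. Add copies of the origin until $N=2^{m+1}M^m$. Shell $l$ then has mass $M^{-l}$.

In this proof, $z=(z_0,\dots,z_m)$ denotes a uniformly random data point, and subscripts denote coordinates. Summing geometric series gives, for $h\ge1$,

$$\mathbb E|z_h|\le2,\qquad\mathbb Ez_h^2\le2M^h,\qquad\mathbb E|z_0|=(m-2)M^{-2},\qquad\mathbb Ez_0^2\le2M^{m-4}.$$

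A balanced assignment has $B=\|\mathbb E[(q_1-q_2)z]\|^2$. Splitting by the sign of $z_0$, with ties divided evenly, gives

$$G_0^*\ge(m-2)^2M^{-4}. \tag{13}$$

**Reduction.** A maximizer has $\theta_1=-\theta_2=w$, since $\theta_1+\theta_2$ affects only the penalty. By symmetry of the data, equal biases give balanced posteriors. Hence $w$ maximizes

$$\mathbb E\,\phi(w^\top z)-\tau\|w\|^2 .$$

For $F_\tau$, the function $\phi$ is $\phi_1(s)=\int_0^{|s|}r\operatorname{sech}^2r\,dr$. For $J_\tau$, maximizing the first line of (5) over $Q$ and $b$ gives $L_u(2\Theta)-2L_u(\Theta)-\tau\|w\|^2$, with targets $P_u(2\Theta)$. By (4), $\phi$ is then $\phi_2(s)=2\int_1^2\phi_1(ts)\,t^{-2}dt$.

In both cases, the derivative of $v\mapsto\phi(\sqrt v)$ is decreasing and lies in $[0,\operatorname{sech}^2\sqrt v]$. Therefore, for a constant $A$ and a mean-zero random variable $\xi$,

$$\mathbb E\,\phi(A+\xi)\le\phi(A)+\operatorname{sech}^2(A)\,\mathbb E\xi^2. \tag{14}$$

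Both functions increase to $\log2$ as $|s|\to\infty$. Using $e^{-2r}\le\operatorname{sech}^2r\le4e^{-2r}$ for $r\ge0$, the deficit $H=\log2-\phi$ satisfies

$$H(s)\ge\tfrac14e^{-4|s|},\qquad\int_{\mathbb R}H\le2. \tag{15}$$

Let $U$ be a set of coordinates, and let $A=\sum_{h\notin U}w_hz_h$. Within each shell the signs are independent. Comparing $w$ with the vector obtained by zeroing the coordinates in $U$, and using (14), gives a *deletion rule*:

$$\text{if }\ \mathbb E[z_h^2\operatorname{sech}^2A]<\tau\ \text{ for all }h\in U,\ \text{ then }w_h=0\text{ for all }h\in U. \tag{16}$$

We show in four steps that $w_0=0$ and that $w$ has at most two nonzero coordinates.

**Step 1.** Let $j\ge1$ be the least integer with $\tau\le2M^j$. By (16), $w_h=0$ for $1\le h<j$. If $j\ge m$, then (16) also gives $w_0=0$, and the claim holds. Otherwise, put $n=j+1\le m$ and $x=M^n/\tau\ge M/2$. If $j\ge2$, we also have $\tau>2M^{n-2}$.

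**Step 2.** We show that $|w_0|a_{0n}\le1$. For $j=1$, $a_{0n}=0$. For $j\ge2$, zeroing $w_0$ lowers the mean of $\phi$ on shell $l$ by at most $\min\{w_0^2a_{0l}^2,1\}$. Use the first bound for $l\le n$ and the second for $l>n$. Optimality gives

$$\tau w_0^2\le2M^{n-4}w_0^2+2M^{-n-1}.$$

Since $\tau>2M^{n-2}$, we get $w_0^2a_{0n}^2\le2M^{-3}\le1$.

**Step 3.** We show that the logits on shell $n$ are large. Let $y=x^{1/3}$, and replace $w_n$ by $\xi M^{-n}$ with $\xi$ uniform on $[-y,y]$. Shells $l<n$ are unaffected. At each point of a shell $l\ge n$, the average of $H$ over $\xi$ is at most $1/y$, by (15). The penalty grows by at most $\tau y^2M^{-2n}=M^{-n}/y$. Optimality of $w$ therefore gives

$$\mathbb E[H(w^\top z)\mid\text{shell }n]\le3/y .$$

On shell $n$, $w^\top z$ depends only on the signs of coordinates $0$, $j$ and $n$. Thus $H(w^\top z)\le24/y$ at every point of this shell. Let $A=w_jz_j+w_nz_n$. By (15) and Step 2, on shell $n$,

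$$|A|\ge\tfrac1{12}\log x-3\ge\tfrac1{15}\log x,$$

where we used $\log x\ge180$. On shell $n+r$, with $r\ge1$, the values of $A$ are multiplied by $30^r$. Hence $\operatorname{sech}^2A\le4x^{-4r}$ there.

**Step 4.** Apply (16) with $U=\{0\}\cup\{h>n\}$. Since $a_{hl}\le M^l$ and $M\le2x$, the shells $l>n$ contribute to $\mathbb E[z_h^2\operatorname{sech}^2A]$ at most

$$\sum_{r\ge1}4M^{n+r}x^{-4r}\le16\tau/x^2<\tau/2 .$$

The shells $l\le n$ contribute only when $h=0$ and $j\ge2$, and then at most $2M^{n-4}<\tau/2$. Hence $w$ is supported on $\{j,j+1\}$.

**Conclusion.** The posteriors and the targets are functions of $w^\top z$. By sign symmetry, $\mathbb E[(q_1-q_2)z_h]=0$ whenever $w_h=0$. Each remaining coordinate is at most $\mathbb E|z_h|\le2$ in absolute value, so $B\le8$. Comparing with (13), and using $\log N=(301m+1)\log2$, ends the proof. ∎

### 4.2 Well-conditioned features and exact equivalence

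We now consider the unconstrained objective (1) for small $\lambda$, which is the margin-maximizing regime studied in [2]. Assume that $K$ divides $N$, and let $B^*$ be the largest value of $B$ over balanced hard partitions. Let $Z$ be the matrix with rows $z_i^\top$, let $\Sigma=ZZ^\top/N$, and let $\sigma_+$ be the largest eigenvalue of $\Sigma$. The *partition of a maximizer* assigns each point to its largest posterior.

**Proposition 5.** *(a) Suppose that the features are affinely independent, and let $\kappa$ be the ratio of the largest to the smallest nonzero eigenvalue of $\Sigma$. For all sufficiently small $\lambda>0$, (1) has maximizers, the partition $Y$ of each of them is balanced, and*

$$B(Y)\ge\frac{4\kappa}{(1+\kappa)^2}\,B^*. \tag{17}$$

*(b) For arbitrary features and $\sigma>0$, put $\tilde z_i=\big(z_i,\sqrt{N\sigma}\,(e_i-\mathbf 1/N)\big)\in\mathbb R^{d+N}$, where $e_i$ is the $i$-th basis vector. For all sufficiently small $\lambda>0$, the partition $Y$ of each maximizer of (1) on the $\tilde z_i$ is balanced and satisfies, on the original features,*

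$$B^*-B(Y)\le\frac{(K-1)\sigma_+^2}{4\sigma}.$$

*In particular, for sufficiently large $\sigma$, $Y$ is an optimal balanced K-means partition.*

Here, balance is a conclusion rather than an assumption. The first half of the proof is a margin argument of the kind used in [2], [16]. The comparison with least-squares weights is suggested by the behavior of support vector machines in high dimension [17]. The invariance of K-means under the augmentation in (b) is due to [18].

*Proof.* (a) Let $Y^\circ$ be a balanced hard partition, let $V=(y^\circ_{ik}-1/K)$, and let $\Theta^\circ=Z^+V$, where $Z^+$ is the pseudoinverse. By affine independence, the range of $Z$ is $\mathbf 1^\perp$, so $Z\Theta^\circ=V$.

Put $\tau=\lambda K=e^{-s}$, and let $\mathcal H$ denote entropy. The parameters $(s\Theta^\circ,0)$ give balanced posteriors whose rows have entropy at most $K(1+s)e^{-s}$. Any parameters that are at least as good for (1) therefore satisfy

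$$\big[\log K-\mathcal H(\hat p)\big]+\frac1N\sum_i\mathcal H(p_i)+e^{-s}\|\Theta\|_u^2\le e^{-s}\big(s^2\|\Theta^\circ\|_u^2+K(1+s)\big). \tag{18}$$

The three terms on the left are nonnegative, and the right side tends to zero as $s\to\infty$. Thus $\hat p\to u$, and each row $p_i$ approaches a vertex of the simplex. For fixed large $s$, such parameters have bounded weights and $\hat p_k\ge1/(2K)$, hence bounded bias differences. The maximum is therefore attained. The proportions of $Y$ are multiples of $1/N$, so $Y$ is exactly balanced for large $s$.

Let $\Delta$ be the smallest gap, over all points, between the two largest logits. Some point has entropy at least $\log(1+e^{-\Delta})\ge e^{-\Delta}/2$. Then (18) gives $\Delta\ge s-O(\log s)$ and $\|\Theta\|_u\le(1+o(1))s\|\Theta^\circ\|_u$. Uniformly over maximizers,

$$\frac{\Delta}{\|\Theta\|_u}\ge\frac{1-o(1)}{\|\Theta^\circ\|_u}. \tag{19}$$

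Since $Y$ is balanced,

$$C(\Theta,Y)=\frac1N\sum_{i,k}\Big(y_{ik}-\frac1K\Big)(\theta_k^\top z_i+b_k)\ge\Big(1-\frac1K\Big)\Delta .$$

Combine this with (7) and (19). There are finitely many partitions, so the $o(1)$ can be dropped for small $\lambda$:

$$B(Y)\ge(1-1/K)^2/\|\Theta^\circ\|_u^2. \tag{20}$$

Now take $Y^\circ$ optimal for K-means. Then

$$B^*=\frac KN\operatorname{tr}(V^\top\Sigma V),\qquad\|\Theta^\circ\|_u^2=\frac1{KN}\operatorname{tr}(V^\top\Sigma^+V),\qquad\|V\|_F^2=N\Big(1-\frac1K\Big).$$

Kantorovich's inequality [19] states that $(v^\top Sv)(v^\top S^{-1}v)\le\frac{(1+\kappa)^2}{4\kappa}\|v\|^4$ for a positive definite $S$ with condition number $\kappa$. Apply it to the direct sum of $K$ copies of $\Sigma$ restricted to $\mathbf 1^\perp$. This gives $B^*\|\Theta^\circ\|_u^2\le\frac{(1+\kappa)^2}{4\kappa}(1-1/K)^2$, and (17) follows from (20).

(b) The augmentation adds $\sigma$ to each eigenvalue of $\Sigma$ on $\mathbf 1^\perp$. The new features are therefore affinely independent, with $\kappa\le1+\sigma_+/\sigma$. The explained variance of every balanced hard partition increases by $(K-1)\sigma$, and the new optimum is at most $(K-1)(\sigma+\sigma_+)$. By (a),

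$$B^*-B(Y)\le\Big(\frac{\sigma_+}{2\sigma+\sigma_+}\Big)^2(K-1)(\sigma+\sigma_+)\le\frac{(K-1)\sigma_+^2}{4\sigma}.$$

For large $\sigma$, this is smaller than every positive gap between values of $B$ on balanced hard partitions. ∎

## 5 A four-point example

The constant in (17) is sharp for every $\kappa>1$. Take $K=2$ and

$$z_{1,2}=(\pm\sqrt\kappa,0,\gamma),\qquad z_{3,4}=(0,\pm1,-\gamma),\qquad\gamma>0,\quad\frac\kappa{1+\kappa}<\gamma^2<\frac{1+\kappa}4 .$$

The nonzero eigenvalues of $\Sigma$ are $1/2<\gamma^2<\kappa/2$, so the condition number is $\kappa$. Table 1 lists the balanced partitions.

| Partition | Explained variance $B$ | Selected by |
|---|---|---|
| $\{1,2\},\{3,4\}$ | $\gamma^2$ | MI, for small $\lambda$ |
| $\{1,3\},\{2,4\}$ or $\{1,4\},\{2,3\}$ | $(1+\kappa)/4$ | balanced K-means |

*Table 1: The balanced partitions of the four points.*

To verify the choice made by the MI, apply (19) with $Y^\circ$ equal to the first partition. Here $\theta_1^\circ=-\theta_2^\circ=(0,0,1/(2\gamma))$, so maximizers have $\Delta/\|\Theta\|_u\ge2\gamma-o(1)$.

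The other two partitions separate $z_1$ from $z_2$ and $z_3$ from $z_4$. With $w=(\theta_1-\theta_2)/2$, this requires $|w_1|\ge\Delta/(2\sqrt\kappa)$ and $|w_2|\ge\Delta/2$. Since $\|\Theta\|_u\ge\|w\|$, it forces $\Delta/\|\Theta\|_u\le2\sqrt{\kappa/(1+\kappa)}<2\gamma$, so these partitions are excluded for small $\lambda$. As $\gamma^2$ decreases to $\kappa/(1+\kappa)$, the ratio $B(Y)/B^*$ tends to $4\kappa/(1+\kappa)^2$.

## 6 Conclusion

The regularized mutual information is not equivalent to K-means, but it approximates K-means on every data set, and the worst-case factor is of order exactly $\log^2N$. Exact equivalence holds for the lautum information, and for the mutual information itself on augmented features.

Our guarantees concern explained variance, not the ratio of residual K-means losses, and they do not address the convergence of local optimization. The lower bound is proved for two balanced clusters, with a very large constant that we did not optimize. It would be interesting to find the best constants, and the best factor for each fixed $K$.

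## Appendix

This appendix proves (12), assuming $G_{8T}^*>0$. Let $f(r)=(1+r)\log(1+r)-r$. Writing $q_{ik}=\hat q_k(1+r_{ik})$, we have

$$\mu_k=\frac1N\sum_ir_{ik}z_i,\qquad\mathcal I(Q)=\sum_k\hat q_kD_k,\qquad D_k=\frac1N\sum_if(r_{ik}).$$

Since $f(0)=f'(0)=0$, $f''(r)=1/(1+r)$ and $\log(1+r)\le r$, the following hold:

- $r^2/(2N)\le f(r)\le r^2$ on $[-1,N-1]$;
- $f(r)\ge1/60$ when $|r|\ge1/5$;
- $f(cr)\le\frac32c^2f(r)$ when $c\ge1$ and $|cr|\le1/5$.

Starting from an admissible assignment with $B>8T\mathcal I$, we construct an admissible one with

$$B\ge5T\mathcal I,\qquad\mathcal I\ge(60N)^{-2}. \tag{21}$$

*Balanced setting.* If all $|r_{ik}|<1/5$, multiply them by a common factor $c$ so that the largest absolute value is $1/5$. This multiplies $B$ by $c^2$ and $\mathcal I$ by at most $\frac32c^2$. Whether or not we rescale, $B\ge\frac{16}3T\mathcal I$ and $\mathcal I\ge1/(60NK)$. This gives (21).

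*Free setting.* Some column satisfies $\|\mu_k\|^2>8TD_k$. Rescaling it in the same way gives a mean-zero vector $(r_i)$, with entries in $[-1,N-1]$, whose values $\mu$ and $D$ satisfy $\|\mu\|^2\ge\frac{16}3TD$ and $D\ge1/(60N)$. Put $\varepsilon=1/(60N)$ and $q_{i1}=\varepsilon(1+r_i)$, and divide $1-q_{i1}$ equally among the other clusters. Then $B\ge\varepsilon\|\mu\|^2$ and

$$\varepsilon D\le\mathcal I\le\varepsilon D+\frac{\varepsilon^2}{1-\varepsilon}\cdot\frac1N\sum_ir_i^2\le\varepsilon D(1+4\varepsilon N)=\frac{16}{15}\varepsilon D .$$

This gives (21) again.

By (21), $\delta\ge(\sqrt5-2)\sqrt T/(60N)$, so $\sqrt T\le255N\delta$.

Finally, let $e$ be the unit vector along a feature of norm $R$. Consider the balanced assignment with $r_{i1}=-r_{i2}=e^\top z_i/R$ and all other $r_{ik}=0$. It has $\mathcal I\le1$ and $e^\top\mu_1\ge R/N$, hence $B\ge R^2/N^3$. Therefore

$$RN^{-3/2}\le\delta+2\sqrt T\le511N\delta .$$

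Since $\log K\le N$, we get $8R^2(\log K)/\delta^2\le8\cdot511^2N^6\le(12N)^6$. ∎
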